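\documentclass[twocolumn,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Temp}{T_{\rm abs}}
\newcommand{\Lmax}{\Lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{TAPERED RELAXATION FOR\\ PARALLEL $n$-FOLD WAY SIMULATIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give an exact parallel version of the $n$-fold way algorithm for the planar Ising model. Each of $N$ processing elements (PEs) hosts an $\ell\times\ell$ block and also simulates a halo around it, which narrows as spins flip. Every step takes four passes. Synchronous relaxation delivers order $N/\log N$ correct events per unit time when the ratio of the flip rates is bounded. The new algorithm delivers order $N$, with no bound on that ratio, in two cases. In the first, $\ell\ge20\lceil\log N\rceil$ and the load is balanced. In the second, $\ell$ is at least a large constant times $(\log N)^5$ and the system starts in equilibrium, at any positive temperature and any field. The run must average at least order $\log N$, respectively $(\log N)^5$, flips per PE, and a one-time setup is not counted. Message latencies, barriers and global minima are each charged order $\log N$ time.
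\end{abstract}

\section{Introduction}

The kinetic Ising model \cite{G63} is a standard test for methods of simulating large asynchronous systems. Spins on a lattice flip at random times, at rates set by their neighbors, the field and the temperature.

At low temperature the Metropolis procedure \cite{M53} rejects nearly all the flips it proposes. The $n$-fold way \cite{BKL75} generates only the flips that take place, at a constant cost each. A parallel simulation on $N$ PEs should therefore be judged by the flips it delivers per unit of real time. For a method that lists every flip, order $N$ is the best possible.

The conservative algorithm of \cite{L88}, implemented in \cite{KNR99}, keeps the rejections on the boundaries of the blocks. It scales well at a fixed temperature \cite{KTNR00}, but for a given block size its efficiency vanishes with the mean flip probability. Lubachevsky and Weiss \cite{LW01} removed the rejections by synchronous relaxation \cite{EGLW93}, in which the PEs regenerate a segment of history until they agree. Their theorem gives order $N/\log N$ events per unit time. It requires a temperature bounded away from zero, so it does not cover the regime in which the $n$-fold way matters most. Shim and Amar \cite{SA05a} observed a logarithmic loss of efficiency in experiments.

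Here we remove both the factor $\log N$ and the bound on the temperature. For blocks of side at least $20\lceil\log N\rceil$, we show that the expected running time is at most a constant times the integrated flip rate of the busiest PE, plus order $\log N$. The constant does not depend on the rates or on the initial state. A balanced load therefore gives linear speedup on long runs. For equilibrium runs with blocks of side at least a large constant times $(\log N)^5$, we prove linear speedup on long runs without assuming balance, uniformly in temperature and field. The precise statement is Theorem~\ref{t:main}.

The idea is to limit a step by a number of events instead of a length of time. Each PE simulates its block together with a halo. Errors enter at the edge of the halo and advance one layer only when a spin flips. A limit on flips thus keeps them out of the block, whatever the rates. The danger is that an error starts an avalanche of false flips, which uses up the limit while nothing really happens. To prevent this, the PE gives up two layers of its halo after each flip. We show that its history then never contains more flips than the true one.

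Several ingredients are known. Redundant computation is an old way to save communication \cite{PU87}, and following disagreements from site to site is standard \cite{HS07}. Committing up to the earliest of the local stopping times resembles Steinman's event horizon \cite{S92}. Steps are tuned to a target number of events in \cite{SA05a}. A coloring of subdomains is used in the sublattice algorithm \cite{SA05b}, which is approximate. What is new is the taper, its implementation at constant cost per event, and the resulting bounds.

Among other exact methods, Time Warp \cite{J85} has been applied to kinetic Monte Carlo and evaluated experimentally \cite{R22}. The algorithms of \cite{FHY21,LY22} have strong guarantees on the number of parallel rounds, but they process every attempted update, accepted or not. We know of no earlier efficiency bound for an exact parallel $n$-fold way that is uniform in the rates.

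\section{The Ising model}\label{s:model}

The atoms form a square torus $G$ of side $L\ell$, with $L\ge4$ even. A \emph{bond} is a pair of nearest neighbors. A configuration of spins $s(v)=\pm1$ has energy
\begin{equation}
E=-J\sum_{{\rm bonds}\ vv'}s(v)s(v')-H\sum_v s(v),
\end{equation}
where $J>0$. By symmetry we take $H\ge0$. Put
\[
K=\frac{J}{k_B\Temp},\quad \eta=\frac{H}{k_B\Temp},\quad \eps=e^{-8K-2\eta}.
\]
A bond is \emph{broken} if its two spins differ. Flipping an atom $v$ that has $j$ broken bonds changes $E/k_B\Temp$ by
\begin{equation}\label{e:x}
x=4K(2-j)+2\eta s(v).
\end{equation}
The atom flips at rate $\lambda p(v)$, where $p(v)=P(x)$ and $P(x)$ is either $\min\{1,e^{-x}\}$ \cite{M53} or $1/(1+e^x)$ \cite{G63}. In both cases $P$ is nonincreasing and 1-Lipschitz, and
\begin{equation}\label{e:P}
\tfrac12\min\{1,e^{-x}\}\le P(x)\le\min\{1,e^{-x}\}.
\end{equation}
In particular $p(v)\ge\eps/2$. The dynamics is reversible with respect to the Gibbs measure $\pi\propto e^{-E/k_B\Temp}$.

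\section{The $n$-fold way algorithm}\label{s:nfold}

The \emph{class} of an atom consists of its spin and its number of broken bonds, so there are $n=10$ classes. Let $p_k$ be the flip probability in class $k$. Until Section~\ref{s:equil}, the $p_k$ may be any numbers in $[0,1]$, except where equilibrium is mentioned.

The algorithm of \cite{BKL75} keeps a list of the atoms in each class. If the lists have sizes $N_k$, the waiting time to the next flip is exponential with rate $\lambda\sum_kN_kp_k$. The class that flips is chosen with probability proportional to $N_kp_k$, and the atom is chosen uniformly from its list. A draw, an insertion and a deletion each take $O(1)$ operations.

For the analysis we use another description of the same process. Attach to each pair $(v,k)$ an independent Poisson \emph{clock} of rate $\lambda p_k$. Atom $v$ flips when the clock of its current class ticks. We call the result the \emph{true history}. With probability one, ticks are finite in number on bounded intervals and no two coincide.

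\section{Tapered relaxation: a general formulation}\label{s:general}

In this section we pretend that all PEs can read the same clocks. Section~\ref{s:impl} removes this pretense.

Divide $G$ into $N=L^2$ blocks $G_i$ of side $\ell$, one for each PE. The \emph{neighbors} of a PE are the hosts of the eight surrounding blocks. Its \emph{district} $B_i$ is the union of these blocks and $G_i$. Fix an integer $m$ with
\begin{equation}\label{e:m}
\log N\le m\le \ell/20 .
\end{equation}
Using the maximum norm for distance, define the \emph{depth} of an atom relative to PE $i$ by
\[
d(v)=10m+1-{\rm dist}(v,G_i).
\]
Let $R_i=\{d\ge1\}$ and $R_i^+=\{d\ge0\}$. Then $R_i^+\subset B_i$, the atoms of $G_i$ have depth $10m+1$, and adjacent atoms differ in depth by at most one.

The goal is to simulate the interval $(0,t]$. A step begins at the committed time $t_c$, when PE $i$ knows the true spins in $R_i^+$. The PE performs a \emph{local run} on its own copy of these spins.

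At first all atoms of $R_i$ are \emph{active}. Atoms of depth zero are never active. The run \emph{listens} to clock $(v,k)$ when $v$ is active and has class $k$ in the local copy. A tick of such a clock is an \emph{event}. Let $b$ be the number of flips the run has made so far. An event at $v$ is handled as follows.
\begin{itemize}
\item If $d(v)>2b$, the spin of $v$ is flipped.
\item Otherwise $v$ is \emph{retired}: it keeps its spin and is inactive for the rest of the step.
\end{itemize}
The step ends at $T$, the first time at which some run has had $m$ events, or at $T=t$ if that comes first.

\medskip\noindent
\fbox{\begin{minipage}{0.93\columnwidth}
DO (step)
\begin{enumerate}
\item Perform the local runs, starting at $t_c$.
\item Find $T$ by a global minimum.
\item Commit the flips that each PE made in its own block during $(t_c,T]$. Send them to its neighbors.
\item Discard everything else and set $t_c=T$.
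\end{enumerate}
UNTIL (step) $t_c=t$.
\end{minipage}}
\medskip

We must show that the committed flips are correct and that a step makes progress. Fix a PE $i$, and let $a$ be the number of true flips in $B_i$ since $t_c$. A \emph{mismatch} is a flip in $R_i^+$ that occurs in just one of the local and the true histories.

\begin{lemma}\label{l:taper}
Throughout a local run:
\begin{enumerate}
\item[(i)] $b\le a$;
\item[(ii)] a mismatch has depth at most $a+b$, where $a$ and $b$ are evaluated just before it;
\item[(iii)] the number of events is at most $11a$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction over the ticks, together with the following claim: every atom of $R_i^+$ whose local and true spins differ has depth less than $a+b$. At $t_c$ no spins differ.

Consider a tick at $v\in R_i^+$, with $a$ and $b$ evaluated just before it. If $v\in R_i$ has different classes in the two histories, then the spins differ at $v$ or at an adjacent atom. In that case the claim gives
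\begin{equation}\label{e:front}
d(v)\le a+b.
\end{equation}

Suppose that $v$ flips only in the true history. If $d(v)\le2b$, then \eqref{e:front} follows from (i). If $d(v)>2b$, then $v$ is active, since retired atoms have depth at most $2b$. The run did not flip it, so the classes differ and \eqref{e:front} again holds.

Suppose that $v$ flips only in the local history. Then the classes differ, so $2b<d(v)\le a+b$. Hence $b+1\le a$, and (i) survives the flip.

In both cases $a+b$ increases by one, so the claim survives as well. If $v$ flips in both histories, then $a$ and $b$ both increase and the set of differing spins is unchanged. No other tick can violate (i) or the claim.

For (iii), consider the retirement of $v$. If its two classes agree, then $v$ flips in the true history at that moment. Otherwise $v$ or an adjacent atom has already flipped in one of the histories. An atom retires only once, so there are at most $5(a+b)$ retirements. The number of events is at most $b+5(a+b)\le11a$.
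\end{proof}

Call a step \emph{full} if some district has at least
\[
q=m/11
\]
true flips during $(t_c,T]$.

\begin{lemma}\label{l:commit}
The committed flips are exactly the true flips in $(t_c,T]$. Every step except possibly the last is full.
\end{lemma}

\begin{proof}
If the first statement fails, let $u\le T$ be the earliest time at which some run $i$ has a mismatch in its own block $G_i$. Before $u$, every run has had at most $m-1$ events and has been correct in its own block. So every block has had at most $m-1$ true flips. Just before $u$, run $i$ therefore has
\[
a+b\le9(m-1)+(m-1).
\]
The mismatch has depth $10m+1$, which contradicts Lemma~\ref{l:taper}(ii).

If $T<t$, some run has had $m$ events by time $T$. Lemma~\ref{l:taper}(iii) gives $a\ge m/11$ for that run.
\end{proof}

\section{Tapered relaxation for Ising simulation}\label{s:impl}

The PEs cannot generate the common clocks, since that would bring back the cost of rejected attempts. Instead, a PE copies the ticks that a neighbor has already determined and draws the others by the $n$-fold way.

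\head{The four passes.}
Color the blocks $1,\dots,4$ according to the parities of their two coordinates. By \eqref{e:m}, $R_i$ and $R_j$ can meet only if $i$ and $j$ are neighbors, and neighbors have different colors. Statement 1 of the algorithm is executed in four passes, one for each color in increasing order, separated by barriers. The \emph{predecessors} of a PE are its neighbors of lower color.

After its run, a PE sends its neighbors a \emph{record}. This lists the time, atom and outcome of each event, and the time at which the run stopped. A run stops at its $m$th event, at $t$, or at the stopping time of a predecessor, whichever comes first. An event at the stopping time itself is included. The minimum of all the stopping times is $T$.

\head{One run.}
PE $i$ merges the records of its predecessors and replays them alongside its own run. For each predecessor it keeps a copy of the spins and activity flags on $R_i^+$. It can thus tell which clocks in $R_i$ that predecessor is listening to.

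An active atom of run $i$, in class $k$, is \emph{covered} if some predecessor is listening to $(v,k)$, and \emph{free} otherwise. A covered atom has an event in run $i$ exactly when such a predecessor has an event at it. Only the free atoms are kept in class lists.

The PE repeats the following. It draws a waiting time from the lists, as in Section~\ref{s:nfold}; the time is infinite if the total rate is zero. If the resulting time precedes both the next recorded event and the limit set by $t$ and the predecessors, the PE draws a free atom and handles an event there. Otherwise it discards the draw and advances to the recorded event or the limit. Recorded events with equal times come from one tick at one atom. They are processed together, using the state just before that time.

After any event, only the atom concerned and the four atoms adjacent to it can change lists. The taper needs no separate work, because depth is examined only when an atom has an event. A run processes at most $m$ events of its own and $8m$ recorded ones, so it takes $O(m)$ operations.

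\head{Subsequent steps.}
Each PE logs all changes to its copies and lists. Once $T$ is known, it undoes them and applies the at most $9m$ committed flips of its district. At the start of every step the free atoms are the same, namely those of $R_i$ that lie in no predecessor's $R_j$. So the lists are restored in $O(m)$ operations, and the block is never scanned. The next step uses fresh random numbers.

\begin{lemma}\label{l:exact}
The committed history has the law of the process of Section~\ref{s:nfold}. It can be realized as the true history of a family of clocks for which the runs, up to the end of each step, are those of Section~\ref{s:general}.
\end{lemma}

\begin{proof}
Give each PE a private family of clocks $(v,k)$ with rates $\lambda p_k$, and add one spare family, all independent. The private clocks of a PE are independent of the records it receives in a step. By the memoryless property, drawing from the lists is then the same in law as waiting for a tick of a private clock $(v,k)$ with $v$ free and in class $k$. So we may regard the runs as driven by the private clocks.

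The part of any run up to simulated time $u$ then depends only on the private clocks up to $u$. Hence $T$ is a stopping time. All that the runs did after $T$ is discarded. By the strong Markov property, using fresh random numbers in the next step is the same in law as reading the private clocks onward from $T$.

Now build a common clock for each $(v,k)$. At a time $u$ in the current step $(t_c,T]$, it follows the private clock $(v,k)$ of the PE of lowest color that is listening to $(v,k)$. There is at most one such PE. If there is none, or if $u>t$, it follows the spare clock.

This choice depends only on the past before $u$. The common clocks are therefore counting processes with constant intensities $\lambda p_k$ and no simultaneous jumps. By Watanabe's characterization \cite{B81}, such processes are independent Poisson processes.

By induction on the color, a run has an event exactly when a common clock to which it is listening ticks. For a free atom this is the definition of the common clock. For a covered atom it follows from the same statement for the predecessor. Thus the runs are those of Section~\ref{s:general}, and Lemma~\ref{l:commit} applies to each step in turn. Every step but the last uses a tick, so there are finitely many steps.
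\end{proof}

\section{Efficiency}\label{s:eff}

We use the machine of \cite{LW01}. Arithmetic, memory accesses and random draws take constant time. A barrier takes $O(\log N)$ time. All PEs can send $x$ events to their neighbors in $O(x+\log N)$ time. We also assume that the minimum of one number from each PE can be found and broadcast in $O(\log N)$ time. This can be done on the tree that implements a barrier.

As with the serial algorithm, the lists must be built once at the outset. This takes $O(\ell^2+\log N)$ time. Let $\tau$ be the real time needed after that to simulate $(0,t]$, including all communication and waiting. Let $g$ be the number of steps and $W$ the total number of true flips. The \emph{efficiency} is $\EE W/(N\,\EE\tau)$.

Let $\Lambda_i(u)$ be the total flip rate of $G_i$ at time $u$ in the true history, and let $\Lmax=\max_i\Lambda_i$. Then $\EE W=\EE\int_0^t\sum_i\Lambda_i\,du$. Below, $C$ and $c$ denote positive constants, which may change from line to line. They depend only on the machine, and not on $N$, $\ell$, $m$, $t$, the rates or the initial state.

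\begin{theorem}\label{t:cost}
Under \eqref{e:m} the algorithm is exact, and $\tau\le Cmg$ on every run.
\end{theorem}

\begin{proof}
Exactness is Lemma~\ref{l:exact}. A step consists of four passes, one global minimum and one update. By Section~\ref{s:impl} each takes $O(m+\log N)=O(m)$ time.
\end{proof}

\begin{theorem}\label{t:steps}
Assume \eqref{e:m}.

\noindent(a) For any rates and any initial state,
\[
\EE g\le C\Bigl(1+\frac1m\,\EE\int_0^t\Lmax\,du\Bigr).
\]
(b) There is an absolute constant $C_0$ such that, if $m\ge C_0(\log N)^5$, the rates are those of Section~\ref{s:model} and the initial state has law $\pi$, then
\[
\EE g\le C\Bigl(1+\frac{\eps\ell^2\lambda t}{m}\Bigr).
\]
\end{theorem}

Both parts use two observations. First, suppose that district $B_i$ has $F_i$ true flips in a time interval. Steps are disjoint, so the number of full steps inside that interval is at most
\begin{equation}\label{e:count}
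\sum_i \frac{F_i}{q}\,{\bf 1}\{F_i\ge q\}.
\end{equation}
Second, suppose that a counting process $F(u)$ has intensity at most $r(u)$. Then for $\alpha>0$,
\begin{equation}\label{e:mart}
\exp\Bigl(\alpha F(u)-(e^\alpha-1)\int_0^u r\Bigr)
\end{equation}
is a supermartingale.

\begin{proof}[Proof of (a)]
Let $x=qe^{-12}/9$. Cut $(0,t]$ into stretches at the times when $\int_0^u\Lmax$ first reaches $x,2x,\dots$. These are stopping times, and the number $Z$ of stretches is at most $1+x^{-1}\int_0^t\Lmax\,du$.

Condition on the past at the start of a stretch. The flip rate of a district is at most $9\Lmax$, so \eqref{e:mart} with $\alpha=12$ gives $\EE e^{12F_i}\le e^q$. Since $12q\ge1$, we have $y\le e^{12q(y-1)}$ for $y\ge1$. The conditional mean of \eqref{e:count} is therefore at most
\[
\sum_i\EE e^{12(F_i-q)}\le Ne^{-11q}=Ne^{-m}\le1 .
\]
At most $Z$ steps straddle a cut, and at most one step is not full. Hence $\EE g\le1+2\,\EE Z$.
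\end{proof}

Part (b) is proved in Section~\ref{s:equil}. Since $p(v)\ge\eps/2$, we have $\EE W\ge N\ell^2\lambda t\eps/2$. Combining this with the two theorems gives our main result.

\begin{theorem}\label{t:main}
Let $\log N\le m\le\ell/20$.

\noindent(a) For any rates and any initial state,
\[
\EE\tau\le C\Bigl(\EE\int_0^t\Lmax\,du+m\Bigr).
\]
In particular, suppose that the load is balanced within a factor $\kappa$, in the sense that
\begin{equation}\label{e:bal}
\EE\int_0^t\Lmax\,du\le\kappa\,\frac{\EE W}{N}.
\end{equation}
Then the efficiency is at least $c/\kappa$ whenever $\EE W\ge Nm$.

\noindent(b) If also $m\ge C_0(\log N)^5$, then for the Ising model started in equilibrium, at any positive temperature and any field,
\[
\EE\tau\le C\Bigl(\frac{\EE W}{N}+m\Bigr).
\]
The efficiency is at least $c$ whenever $\EE W\ge Nm$.
\end{theorem}

To compare with \cite{LW01}, note that \eqref{e:bal} always holds with $\kappa=\max_kp_k/\min_kp_k$, and that this ratio is assumed bounded there. Taking $m=\lceil\log N\rceil$ and $\ell=20m$ gives blocks with $O(\log N)$ boundary atoms, as is also assumed there. In this setting part (a) raises the efficiency from order $1/\log N$ to order one. The optimality asserted in \cite{LW01} concerns the choice of step size in their algorithm, so there is no conflict. We have not optimized the constants, and we make no claim about timings on real machines.

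\head{Smaller blocks.}
Theorem~\ref{t:main} does not cover $\ell<20\lceil\log N\rceil$. If the rate ratio is bounded, rejections cost only a constant factor, and the ordinary use of halos gives the following bound in that range.

Let each atom attempt flips at rate $\lambda$, each attempt carrying its own uniform random number. In one \emph{sweep}, every atom whose next attempt precedes those of the four adjacent atoms carries it out. A sweep has range one and uses at most one attempt per atom. So after neighbors exchange their spins and the next $\ell+1$ attempts of each atom, a PE can perform $\ell$ sweeps for its block unaided. Such a round takes $O(\ell^3+\log N)$ time.

The number of sweeps needed is the length of the longest chain of attempts in $(0,t]$, increasing in time, with successive attempts at equal or adjacent atoms. The expected number of chains of length $j$ is at most $N\ell^2(5\lambda t)^j/j!$. The longest chain thus has mean $O(\lambda t+\log N)$. For $\lambda t\ge\log N$ the efficiency is therefore at least
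\[
c\,(\min_kp_k)\min\{1,\ell^3/\log N\}.
\]
With a bounded rate ratio, this beats $1/\log N$ as soon as $\ell\to\infty$. For blocks of bounded size we obtain no improvement.

\section{Efficiency in equilibrium}\label{s:equil}

We now prove Theorem~\ref{t:steps}(b). Rescale time so that $\lambda=1$, and put
\[
\rho=\lceil150\log N\rceil,\quad \eta_0=\frac1{300\rho},\quad \delta=2\eps^{1/4}.
\]
An atom is \emph{exposed} if it has a broken bond. Fix a district, and let $X$ be the number of exposed atoms in it. We write $\pi(f)$ for the mean of $f$ under $\pi$.

The task is to control the time integral of $X$. If $\eps$ is not too small, $X$ is concentrated at each instant. If $\eps$ is very small, a typical district has no exposed atoms, and we must show instead that droplets disappear quickly. The dividing line is
\begin{equation}\label{e:cold}
\eps\le c_1\rho^{-8},
\end{equation}
where the absolute constant $c_1$ is defined by $16c_1^{1/8}=(2e)^{-10}$.

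\head{Static estimates.}
Every unit square of the lattice has an even number of broken bonds. The broken bonds, viewed as edges of the dual lattice, therefore split into edge-disjoint simple cycles, each of length at least 4. At most $3^j$ cycles of length $j$ pass through a given bond. We combine this Peierls count with the inequality for the disorder variables of \cite{KC71}.

\begin{lemma}\label{l:static}
For any set $S$ of bonds and any set $D$ of atoms,
\begin{gather}
\pi\Bigl(e^{-2K\sum_{S}s(v)s(v')-2\eta\sum_Ds(v)}\Bigr)\le1,\label{e:dis}\\
\pi(\text{all bonds of $S$ are broken})\le\delta^{|S|}.\label{e:broken}
\end{gather}
Moreover $\pi(e^X)\le\exp(C_1\eps\ell^2)$ for an absolute constant $C_1$.
\end{lemma}

\begin{proof}
The left side of \eqref{e:dis} is a ratio of partition functions. In the numerator, the couplings on $S$ and the fields on $D$ have reversed signs. Expand every factor by $e^{y\sigma}=\cosh y+\sigma\sinh y$, valid for $\sigma=\pm1$, and sum over the spins. All terms of the denominator are nonnegative. The numerator has the same terms up to sign. This proves \eqref{e:dis}.

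It follows that $S$ is broken and $D$ is all minus with probability at most $e^{-2K|S|-2\eta|D|}$. A broken bond has a minus end. There are $2^{|S|}$ ways to choose these ends, and each choice gives at least $|S|/4$ atoms. This proves \eqref{e:broken}.

At most $36\ell^2$ bonds touch the district. In a splitting of the broken bonds, $X$ is at most twice the total length of the cycles $\gamma$ that use such a bond. Summing over all edge-disjoint families of these cycles and using \eqref{e:broken}, we get
\begin{align*}
\pi(e^X)&\le\prod_\gamma\bigl(1+(e^2\delta)^{|\gamma|}\bigr)\\
&\le\exp\Bigl(36\ell^2\sum_{j\ge4}(3e^2\delta)^j\Bigr).
\end{align*}
This suffices if $3e^2\delta\le1/2$. Otherwise $\eps$ exceeds an absolute constant, and $X\le9\ell^2$ suffices.
\end{proof}

The \emph{shell} of radius $r$ around $v$ consists of the $8r$ atoms at distance exactly $r$ from $v$. A shell of radius at most $\rho$ is a \emph{moat} if its spins are all plus. When $\eta\le\eta_0$, such a shell is also a moat if its spins are all minus. An atom is \emph{enclosed} if there is a moat around it.

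\begin{lemma}\label{l:moat}
Under \eqref{e:cold}, an atom $v$ is exposed and not enclosed with probability at most $C\eps/N$.
\end{lemma}

\begin{proof}
Call a shell \emph{mixed} if it contains both spins. One of its at most $8\rho$ bonds is then broken. By \eqref{e:cold} and the choice of $c_1$, we have $8\rho\delta\le(2e)^{-10}\eps^{1/8}$. By \eqref{e:broken}, the probability that at least $\rho/10$ of the first $\rho$ shells are mixed is at most
\[
2^\rho(8\rho\delta)^{\rho/10}\le e^{-\rho}\eps^{\rho/80}\le\eps/N .
\]

Suppose that fewer are mixed and that $v$ is not enclosed. Then $\eta>\eta_0$, and all the unmixed shells are minus. The union $D$ of the $\rho$ shells has at least $4\rho^2$ atoms, of which at most $0.8\rho^2$ are plus. So $\sum_Ds\le-2\rho^2$.

By \eqref{e:dis}, this happens together with a given broken set $S$ with probability at most $e^{-2K|S|-4\eta\rho^2}$. If $e^{-2K}\le1/6$, sum over the cycles $S$ through the bonds of $v$. Otherwise take $S$ empty and use $e^{-8K}>6^{-4}$. In either case the probability that $v$ is also exposed is at most
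\[
Ce^{-8K-4\eta\rho^2}\le C\eps e^{-2\eta_0\rho^2}\le C\eps/N .\qedhere
\]
\end{proof}

\head{The inside of a moat.}
Let $s^v$ be $s$ with the spin at $v$ flipped. For a set $D$ of atoms define
\[
\Dir_D(f)=\tfrac12\sum_{v\in D}\pi\bigl(p(v)\,[f(s^v)-f(s)]^2\bigr).
\]
The next lemma rests on the fact that at zero temperature a square of side $z$ is eroded in time $O(z^2)$ \cite{CSS95,CMST11}. We include a proof that allows a small opposing field. It uses a weighted area, in the manner of \cite{W04}.

\begin{lemma}\label{l:gap}
Assume \eqref{e:cold}. Let $Q$ be the square inside a moat. Let $\pi'$ be $\pi$ conditioned on the spins outside $Q$, and let $\Dir'$ be $\Dir_Q$ formed with $\pi'$. Then for every $v\in Q$ and every $f$,
\begin{gather}
\pi'(v\text{ is exposed})\le C\eps,\label{e:exp}\\
\Var_{\pi'}(f)\le C\rho^2\Dir'(f).\label{e:gap}
\end{gather}
\end{lemma}

\begin{proof}
Write $Q=\{1,\dots,z\}^2$, where $z\le2\rho$, so that $\eta_0z\le1/150$. After reversing all spins if necessary, we may regard all atoms outside $Q$ as plus. The field is then $\eta'=\eta$, or else $\eta'=-\eta\ge-\eta_0$.

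If $\eta'=\eta$, the proof of \eqref{e:broken} applies to $\pi'$. If $\eta'=-\eta$, take a broken cycle $\gamma$ and reverse the at most $z|\gamma|$ spins inside it. This map is one-to-one, and it multiplies the weight by at least $e^{(2K-2\eta_0z)|\gamma|}\ge e^{(2K-1)|\gamma|}$. In both cases $\gamma$ is broken with probability at most $(e\delta)^{|\gamma|}$. Summing over the cycles through the bonds of $v$ gives \eqref{e:exp}.

For \eqref{e:gap} we couple all initial states in $Q$. Give each site of the quadrant $\{1,2,\dots\}^2$ two independent Poisson processes of rate one, called \emph{up} and \emph{down}. Each point carries a uniform mark in $(0,1)$. At an up point a minus spin of $Q$ flips if the mark is at most its flip probability. Plus spins use the down points in the same way.

Put $p_+=P(2\eta_0)$ and $p_-=P(-2\eta_0)$. Then $p_+\ge0.49$ and $0\le p_--p_+\le4\eta_0$. By \eqref{e:x} and \eqref{e:P}, the flip probability is
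\begin{itemize}
\item at least $p_+$ for a minus spin with two or more broken bonds;
\item at most $p_-$ for a plus spin with exactly two;
\item at most $2\sqrt\eps$ for a plus spin with fewer.
\end{itemize}
Call a down point in $Q$ \emph{bad} if its mark is at most $2\sqrt\eps$.

Let $Y$ be a Young diagram in the quadrant, that is, a finite set of cells closed under moving left or down. It starts empty. A cell is added at an up point with mark at most $p_+$, and removed at a down point with mark at most $p_-$, provided that the result is a diagram.

Until the first bad point, all spins in $Y\cap Q$ are plus, whatever the initial state. To see this, note that a cell of $Q$ that is being added has plus spins to its left and below. It is therefore plus afterwards. Now suppose that a cell of $Y\cap Q$ flips to minus at a point that is not bad. Its left and lower neighbors are plus, so its right and upper neighbors must both be minus, and the mark is at most $p_-$. Those two neighbors are not in $Y$, so the cell is removed at that moment.

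It remains to bound the time until $Y\supset Q$. Let $y_j$ be the number of cells of $Y$ whose first coordinate exceeds the second by $j$. Then $y_j\le y_0$, and $Y\supset Q$ once $y_0=z$. The boundary of $Y$ is the path $j\mapsto|j|+2y_j$, with steps $\pm1$. Its local minima are the addable cells, and its local maxima are the removable cells. So the number of addable cells on diagonal $j$, minus the number of removable ones, is
\[
y_{j-1}-2y_j+y_{j+1}+{\bf 1}\{j=0\}.
\]
Let $\phi_j=\max\{3z-|j|,0\}$ and $\Phi=\sum_j\phi_jy_j$. Note that $\sum_j\phi_j=9z^2$. Summing by parts, we find that while $y_0<z$ the drift of $\Phi$ is at least
\begin{align*}
&p_+(3z-2y_0+y_{3z}+y_{-3z})-(p_--p_+)\,9z^2\\
&\qquad\ge0.49z-36\eta_0z^2\ge z/4 .
\end{align*}
Also $\Phi\le9z^3$ up to and including the time when $y_0=z$. The mean of that time is therefore at most $36z^2$, and it exceeds $144z^2$ with probability at most $1/4$.

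A bad point occurs before time $144z^2$ with probability at most $288z^4\sqrt\eps\le4608\sqrt{c_1}<1/4$. So with probability at least $1/2$, all initial states have merged by time $144z^2$. Running the dynamics for this long therefore at least halves the oscillation of any function. Applied to an eigenfunction, this shows that the spectral gap is at least $(\log2)/(144z^2)$, which is \eqref{e:gap}.
\end{proof}

\head{The time integral.}
Put
\[
\Delta=\frac{c_0m}{\eps\ell^2},\qquad A=\int_0^\Delta X(u)\,du .
\]

\begin{lemma}\label{l:int}
For a small enough absolute constant $c_0\le1$ and a large enough $C_0$, the stationary process satisfies
\[
\EE(A-q/16)^+\le Cm/N .
\]
\end{lemma}

\begin{proof}
Suppose first that \eqref{e:cold} fails. Since $\ell\ge C_0(\log N)^5$, we have $\eps\ell^2\ge\log N$ for large $C_0$. In particular $\Delta\le m$. For small $c_0$ we have $q/(16\Delta)\ge(C_1+1)\eps\ell^2$. Lemma~\ref{l:static} and the inequality $y^+\le e^y$ then give
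\begin{align*}
\EE(A-q/16)^+&\le\Delta\,\pi\bigl(e^{X-q/(16\Delta)}\bigr)\\
&\le\Delta e^{-\eps\ell^2}\le m/N .
\end{align*}

Now assume \eqref{e:cold}. Write $X=X_1+X_2$, where $X_1$ counts the exposed atoms that are enclosed, and split $A=A_1+A_2$ accordingly. By Lemma~\ref{l:moat},
\[
\EE A_2\le9\ell^2\Delta\,C\eps/N\le Cm/N .
\]

Fix an atom $v$, and let $I$ be the indicator that it is exposed. The event that the largest moat around $v$ has a given radius and sign depends only on the spins outside the square $Q$ inside that moat. Conditioning on those spins and using Lemma~\ref{l:gap}, we get
\begin{align*}
\pi'(If^2)&\le2\pi'(I)\,\pi'(f)^2+2\Var_{\pi'}(f)\\
&\le C\eps\,\pi'(f^2)+C\rho^2\Dir'(f).
\end{align*}
These events are disjoint for different radii and signs. Average over the outside spins, and sum over the events and over the $9\ell^2$ atoms $v$ of the district. An atom lies within distance $\rho-1$ of at most $4\rho^2$ atoms $v$. Hence, for an absolute constant $C_2$,
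\begin{equation}\label{e:hardy}
\pi(X_1f^2)\le C_2\eps\ell^2\pi(f^2)+C_2\rho^4\Dir_G(f).
\end{equation}

We use the Feynman--Kac bound for a stationary reversible chain on a finite space \cite[Appendix 1]{KL99}. For any function $V$ of the state, it says that
\[
\log\EE e^{\int_0^\Delta V\,du}\le\Delta\sup_{\pi(f^2)=1}\bigl\{\pi(Vf^2)-\Dir_G(f)\bigr\}.
\]
Take $V=\theta X_1$ with $\theta=1/(C_2\rho^4)$. For small $c_0$, \eqref{e:hardy} gives
\[
\EE e^{\theta A_1}\le e^{\theta C_2c_0m}\le e^{\theta q/32}.
\]
For large $C_0$ we have $\theta q/32\ge\log N$, and hence $1/\theta\le m$. Therefore
\[
\EE(A_1-q/16)^+\le\theta^{-1}e^{-\theta q/32}\le m/N .
\]
Adding the bound on $\EE A_2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:steps}(b)]
Let $F$ be the number of flips in the district during $(0,\Delta]$. Let $F'$ count those made by an atom that is exposed just before the flip, and $F''$ those made by an atom that is exposed just after it. Every flip is of at least one kind, so $F\le F'+F''$. By reversibility, $F'$ and $F''$ have the same law.

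The flips counted by $F'$ have intensity at most $X$. So \eqref{e:mart} with $\alpha=1$ gives $\EE e^{F'-2A}\le1$. By Lemma~\ref{l:int},
\begin{align*}
\EE(F'-q/4)^+&\le\EE(F'-2A-q/8)^+\\
&\qquad+2\,\EE(A-q/16)^+\\
&\le e^{-q/8}+Cm/N\le Cm/N .
\end{align*}
Consequently $\EE(F-q/2)^+\le Cm/N$.

Since $F\,{\bf 1}\{F\ge q\}\le2(F-q/2)^+$, the sum \eqref{e:count} over the $N$ districts has mean at most $C$. By stationarity the same holds for every interval of length $\Delta$. Cover $(0,t]$ by at most $1+t/\Delta$ consecutive intervals of this length. Each cut is straddled by at most one step, and at most one step is not full. Hence $\EE g\le C(1+t/\Delta)$, as claimed.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BKL75} A.B. Bortz, M.H. Kalos and J.L. Lebowitz, A new algorithm for Monte Carlo simulation of Ising spin systems, \emph{J. Comput. Phys.} 17 (1975), 10--18.

\bibitem{B81} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}, Springer, 1981.

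\bibitem{CMST11} P. Caputo, F. Martinelli, F. Simenhaus and F.L. Toninelli, ``Zero'' temperature stochastic 3D Ising model and dimer covering fluctuations: a first step towards interface mean curvature motion, \emph{Comm. Pure Appl. Math.} 64 (2011); arXiv:1007.3599.

\bibitem{CSS95} L. Chayes, R.H. Schonmann and G. Swindle, Lifshitz' law for the volume of a two-dimensional droplet at zero temperature, \emph{J. Stat. Phys.} 79 (1995).

\bibitem{EGLW93} S. Eick, A.G. Greenberg, B.D. Lubachevsky and A. Weiss, Synchronous relaxation for parallel simulations with applications to circuit-switched networks, \emph{ACM Trans. Model. Comput. Simul.} 3 (1993), 287--314.

\bibitem{FHY21} W. Feng, T.P. Hayes and Y. Yin, Distributed Metropolis sampler with optimal parallelism, \emph{Proc. SODA}, 2021; arXiv:1904.00943.

\bibitem{G63} R.J. Glauber, Time-dependent statistics of the Ising model, \emph{J. Math. Phys.} 4 (1963), 294--307.

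\bibitem{HS07} T.P. Hayes and A. Sinclair, A general lower bound for mixing of single-site dynamics on graphs, \emph{Ann. Appl. Probab.} 17 (2007).

\bibitem{J85} D. Jefferson, Virtual time, \emph{ACM TOPLAS} 7 (1985), 404--425.

\bibitem{KC71} L.P. Kadanoff and H. Ceva, Determination of an operator algebra for the two-dimensional Ising model, \emph{Phys. Rev. B} 3 (1971), 3918.

\bibitem{KL99} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting Particle Systems}, Springer, 1999.

\bibitem{KNR99} G. Korniss, M.A. Novotny and P.A. Rikvold, Parallelization of a dynamic Monte Carlo algorithm: a partially rejection-free conservative approach, \emph{J. Comput. Phys.} 153 (1999); arXiv:cond-mat/9812344.

\bibitem{KTNR00} G. Korniss, Z. Toroczkai, M.A. Novotny and P.A. Rikvold, From massively parallel algorithms and fluctuating time horizons to non-equilibrium surface growth, \emph{Phys. Rev. Lett.} 84 (2000); arXiv:cond-mat/9909114.

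\bibitem{LY22} H. Liu and Y. Yin, Parallelize single-site dynamics up to Dobrushin criterion, arXiv:2111.04044.

\bibitem{L88} B.D. Lubachevsky, Efficient parallel simulations of dynamic Ising spin systems, \emph{J. Comput. Phys.} 75 (1988), 103--122.

\bibitem{LW01} B. Lubachevsky and A. Weiss, Synchronous relaxation for parallel Ising spin simulations, \emph{Proc. 15th Workshop on Parallel and Distributed Simulation}, 2001; arXiv:cs/0405053.

\bibitem{M53} N. Metropolis, A.W. Rosenbluth, M.N. Rosenbluth, A.H. Teller and E. Teller, Equation of state calculations by fast computing machines, \emph{J. Chem. Phys.} 21 (1953), 1087--1092.

\bibitem{PU87} C.H. Papadimitriou and J.D. Ullman, A communication-time tradeoff, \emph{SIAM J. Comput.} 16 (1987).

\bibitem{R22} S. Ravipati, G.D. Savva, I.-A. Christidi, R. Guichard, J. Nielsen, R. R\'eocreux and M. Stamatakis, \emph{Comput. Phys. Commun.} 270 (2022), 108148.

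\bibitem{SA05a} Y. Shim and J.G. Amar, Rigorous synchronous relaxation algorithm for parallel kinetic Monte Carlo simulations of thin film growth, \emph{Phys. Rev. B} 71 (2005); arXiv:cond-mat/0406540.

\bibitem{SA05b} Y. Shim and J.G. Amar, Synchronous sublattice algorithm for parallel kinetic Monte Carlo, arXiv:cond-mat/0406379.

\bibitem{S92} J.S. Steinman, SPEEDES: a multiple-synchronization environment for parallel discrete-event simulation, \emph{Int. J. Computer Simulation} 2 (1992).

\bibitem{W04} D.B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, \emph{Ann. Appl. Probab.} 14 (2004).

\end{thebibliography}
\end{document}
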